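# Sharp approximation exponents of general transformation neural networks for Barron-type functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** General transformation neural networks (GTNNs) are built from neurons $\sigma((w^\top x+b)\psi(x;\theta))$. Wang and Gu proved that two-layer ReLU GTNNs of width $M$ approximate Barron-type functions in $H^1$ at the rate $M^{-1/2}$. We determine the best possible exponent in terms of the smoothness of $\psi$, in every $W^{1,p}$ with $p<\infty$. If $\psi$ is $C^s$ in $x\in[0,1]^d$, $d\ge2$, the rate is $M^{-1/2-\gamma}$ up to logarithms, where
$$\gamma=\min\Big\{\frac{s-1}{d},\ \frac1{2d},\ \frac{s}{p(d-1)}\Big\}.$$
The dependence of $\psi$ on $\theta$ need only be measurable, and the upper bound in $H^1$ has no logarithm. The lower bound allows unrestricted weights. For quadratic and cubic transformation networks, we obtain the rate $M^{-1/2-1/(2d)}$ in $W^{1,\infty}$ under the original hypothesis on the target, and this exponent is also sharp.

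## 1. Introduction

The quantitative theory of two-layer networks goes back to Barron (1993): a function given by an integral of neurons can be approximated by $M$ randomly sampled neurons with error $O(M^{-1/2})$. For conventional neurons, this Monte Carlo rate has been improved several times (Makovoz, 1996; Bach, 2017; Siegel & Xu, 2024; Siegel, 2025). For ReLU networks, the best exponent for the approximation of gradients is now known to be $\frac12+\frac1{2d}$.

### 1.1 Motivation

Wang & Gu (2025) introduced GTNNs, in which the affine part of each neuron is multiplied by a trainable function $\psi(x;\theta)$. Their examples are the quadratic, cubic and trigonometric transformation networks (QTNNs, CTNNs and TTNNs). Their main estimate (Theorem 3.2 there) is the Monte Carlo bound
$$\|f-\phi\|_{H^1(\Omega)}\le C_\Omega\,\mathcal C_\psi(f)\,M^{-1/2},\tag{1.1}$$
where $\psi\in C^1$ and $\mathcal C_\psi(f)$ is a Barron-type constant.

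The improvements known for ReLU networks use the fact that a neuron has few parameters, or that its kink is a hyperplane. A general neuron may have arbitrarily many parameters, and its kinks are curved surfaces that can meet each other arbitrarily often. It is therefore unclear how far (1.1) can be improved.

### 1.2 Our contribution

We show that the smoothness of $\psi$ in $x$ decides this question. Theorem 3.1 gives the exponent $\frac12+\gamma$ for every $\psi$ of class $C^s$, and Theorem 3.8 shows that no larger exponent is valid in this generality. In $H^1$, the rate in (1.1) becomes
$$M^{-\frac12-\frac1d\min\{s-1,\,1/2\}}.$$
Thus the exponent in (1.1) is sharp at $s=1$ and improves for every $s>1$. Half an additional derivative suffices for the full ReLU rate.

For QTNNs and CTNNs no additional assumption is needed. Theorems 3.5 and 3.9 give the sharp exponent $\frac12+\frac1{2d}$ in every $W^{1,p}$, including $p=\infty$.

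### 1.3 Related works and comparison

Siegel & Xu (2024), extending Makovoz (1996), proved the rate $M^{-1/2-r/D}$ for dictionaries parametrized with smoothness $r$ by a compact $D$-dimensional manifold. Siegel (2025), building on Matoušek (1996), proved the rate $M^{-1/2-1/(2d)}$ in $W^{1,\infty}$ for ReLU neurons, together with analogues for their powers. Our results differ from these in three respects.

- **No dependence on the parameter set.** Moving a kink shows that $r\le1/2$ in $H^1$. With the natural parametrizations, the theorem of Siegel and Xu gives at best the exponent $\frac12+\frac1{4d}$ for QTNNs and $\frac12+\frac1{d(d+5)}$ for CTNNs. We obtain $\frac12+\frac1{2d}$ for any parameter set once $s\ge3/2$.
- **Curved kinks.** Siegel's theorem covers $\psi\equiv1$. The present classes are larger in general: a CTNN neuron can have a spherical kink, which a ReLU Barron function cannot have (E & Wojtowytsch, 2022).
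- **A transition in $p$.** For $s\ge3/2$, the ReLU exponent holds for all $C^s$ transformations exactly when $p\le 2sd/(d-1)$. There is no such threshold for conventional neurons.

We borrow several techniques. The repeated removal of neurons by partial colouring, and the chaining used for $p=\infty$, follow Matoušek (1996) and Siegel (2025). Exact linear constraints are combined with sampling in Hayakawa et al. (2022). The case $p=2$ reflects the known regularity of positive parts (Bourdaud & Meyer, 1991; Savaré, 1996). Our lower bounds count sign patterns as in Warren (1968) and Maiorov & Ratsaby (1999).

The main new ingredient is Lemma 3.2, a partition lemma for smooth hypersurfaces outside a small exceptional set. Its proof combines polynomial partitioning (Guth, 2015) with hierarchical refinement in the spirit of Chazelle (1993) and local Taylor approximation in the spirit of Yomdin & Comte (2004).

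### 1.4 Organization

Section 2 defines the networks and the function classes. Section 3 gives the upper and lower bounds, and Section 4 lists what remains open. The lemmas are proved in the Appendix.

## 2. General Transformation Neural Network

Throughout, $d\ge2$, $\Omega=[0,1]^d$ and $\sigma(t)=\max(t,0)$. The upper bounds transfer to other bounded domains by working on an enclosing cube. For real $s\ge1$, $C^s$ denotes the usual space $C^s(\Omega)$, a Hölder space when $s$ is not an integer. All cubes are axis-parallel.

The constants $C,c>0$, the exponents $\kappa\ge0$ and the constants implied by $\lesssim$ may change from line to line. They depend only on $d,s,p$, and on $k$ and $A$ where these appear.

### 2.1 Two-layer architectures

Let $\Theta$ be a measurable space. We assume that $\psi(x;\theta)$ is measurable in $\theta$ and that $\psi(\cdot;\theta)\in C^s$ for every $\theta$. The two-layer GTNNs of width $M$ form the class
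$$\mathcal F_M=\Big\{\sum_{m=1}^M a_m\,\sigma\big((w_m^\top x+b_m)\psi(x;\theta_m)\big):\ a_m,b_m\in\mathbb R,\ w_m\in\mathbb R^d,\ \theta_m\in\Theta\Big\}.$$

We call $\psi$ the *polynomial transformation of degree $k$* if $\psi(\cdot;\theta)$ ranges over all polynomials of degree at most $k$. The cases $k=1$ and $k=2$ are QTNNs and CTNNs. TTNNs correspond to the finite sums
$$\psi(x;\theta)=\sum_n c_n\sin(u_n^\top x+v_n)+d_n\cos(u_n^\top x+v_n).\tag{2.1}$$

### 2.2 Barron-type constants

Let $\Pi_f$ be the set of probability measures $\pi$ on the parameters $(a,w,b,\theta)$ such that
$$f(x)=\mathbb E_\pi\big[a\,\sigma((w^\top x+b)\psi(x;\theta))\big]\quad\text{for almost every }x\in\Omega.$$
We define
$$\mathcal C_{\psi,s}(f)=\inf_{\pi\in\Pi_f}\Big(\mathbb E_\pi\big[a^2(|w|+|b|)^2\|\psi(\cdot;\theta)\|_{C^s}^2\big]\Big)^{1/2}.\tag{2.2}$$
For $s=1$ this is the constant $\mathcal C_\psi(f)$ in (1.1), up to a factor depending on $d$. For a polynomial transformation, all values of $s$ give equivalent constants.

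## 3. Approximation Property

We use the notation
$$\alpha=\min\{s-1,1\},\qquad \beta=\min\Big\{s-1,\frac12\Big\},\qquad \gamma=\min\Big\{\frac\beta d,\frac{s}{p(d-1)}\Big\}.$$

### 3.1 Error bounds for Barron-type functions

#### 3.1.1 General approximation

**Theorem 3.1.** *Let $s\ge1$ and $1\le p<\infty$. If $\mathcal C_{\psi,s}(f)<\infty$, then for every $M\ge2$ there is $\phi\in\mathcal F_M$ such that*
$$\|f-\phi\|_{W^{1,p}}+M^{1/d}\|f-\phi\|_{L^p}\le C\,\mathcal C_{\psi,s}(f)\,M^{-\frac12-\gamma}(\log M)^\kappa.$$
*Here $C$ and $\kappa$ depend only on $d,s,p$, and $\kappa=0$ when $p\le2$.*

The proof rests on three lemmas about a list of at most $N$ functions $g_i$, which will be the arguments of $\sigma$. We say that $g$ *crosses* a set $S$ if $\mathbf 1_{\{g>0\}}$ is not constant on $S$. An *$(\ell,\tau)$-cell* is a Borel subset of $\Omega$ that lies in a cube of side $\ell$ and is crossed by $g_i$ for at most $\tau N$ indices $i$.

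Fix $A\ge1$. For $s>1$, we call $g\in C^s$ *regular* if it has the following properties:

1. For some coordinate $\nu$, we have $|\partial_\nu g|\ge1$ throughout $\Omega$.
2. On $\Omega$, we have $|\nabla g|\le A$ and $|\nabla g(x)-\nabla g(y)|\le A|x-y|^\alpha$.
3. For each cube $Q$ of side $\ell$, some polynomial of degree less than $s$ is within $A\ell^s$ of $g$ on $Q\cap\Omega$.

**Lemma 3.2.** *Let $s>1$, $0<\epsilon\le1$ and $0<\delta\le1/2$, and consider at most $N$ regular functions. Outside a set of measure at most $C\epsilon$, the cube $\Omega$ is covered by at most*
$$C\,\epsilon^{-(d-1)/s}\,\delta^{-d}\log^\kappa(1/\delta)$$
*cells of type $(\delta,\delta)$.*

The proof is in Appendix A.2. The factor $\epsilon^{-(d-1)/s}$ is the source of the transition in $p$.

Let $V(x)$ be the matrix with rows $V_i(x)=\mathbf 1_{\{g_i(x)>0\}}\nabla g_i(x)^\top$, the weak gradients of the functions $\sigma(g_i)$. We write $\|W\|_N$ for $N^{-1/2}$ times the Frobenius norm of a matrix $W$. Given a subspace $E\subset\mathbb R^N$, let $e_E(x)$ be the distance in $\|\cdot\|_N$ from $V(x)$ to the matrices whose columns all lie in $E$.

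**Lemma 3.3.** *Let $s\ge1$, $2\le p<\infty$ and $\|g_i\|_{C^s}\le1$ for $i=1,\dots,N$. For every integer $J\ge1$ there is a subspace $E$ with*
$$\dim E\le CJ^\kappa2^{Jd},\qquad \|e_E\|_{L^p}\le CJ^\kappa2^{-Jd\gamma}.$$
*If $p=2$, one can take $\kappa=0$.*

The proof is in Appendix A.3. The next lemma, proved in Appendix A.4, removes a fixed proportion of the neurons at a small cost.

**Lemma 3.4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $s,p,g_i$ be as in Lemma 3.3, let $|a_i|\le1/N$, and let $N\ge N_0$, where $N_0$ is a sufficiently large constant. Then there is $\chi\in[-1,1]^N$, with at least $c_0N/2$ entries equal to $-1$ and with $\sum_i\chi_i|a_i|=0$, such that $F_\chi=\sum_i\chi_ia_i\sigma(g_i)$ satisfies*
$$\|\nabla F_\chi\|_{L^p}+N^{1/d}\|F_\chi\|_{L^p}\le CN^{-\frac12-\gamma}(\log N)^\kappa.\tag{3.1}$$
*If $p=2$, one can take $\kappa=0$. If the $g_i$ are polynomials of degree at most $k+1$ with $\|g_i\|_{C^1}\le1$, the statement holds with $p=\infty$, $\kappa=0$ and $\frac1{2d}$ in place of $\gamma$.*

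*Proof of Theorem 3.1.* Since $\gamma=\beta/d$ for all $p\le2$, we may assume $p\ge2$. If $\mathcal C_{\psi,s}(f)=0$, then $f=0$, so we also assume that this constant is positive.

Let $\mathcal G$ be the set of functions $g=(w^\top x+b)\psi(x;\theta)$ with $\|g\|_{C^s}\le1$. Let $\mathcal A$ be the convex set of finite sums $\sum_ia_i\sigma(g_i)$ with $g_i\in\mathcal G$ and $\sum_i|a_i|\le1$. The activation $\sigma$ is positively homogeneous, and
$$\|(w^\top x+b)\psi\|_{C^s}\lesssim(|w|+|b|)\|\psi\|_{C^s}.$$
After dividing $f$ by a constant multiple of $\mathcal C_{\psi,s}(f)$, we may therefore assume that $f=\mathbb E[a\sigma(g)]$ with $g\in\mathcal G$ and $\mathbb E|a|\le1$.

Independent sampling with density proportional to $|a|$ shows that $f$ is an $L^2$ limit of elements of $\mathcal A$. Since $\mathcal A$ is bounded in the reflexive space $W^{1,p}$, the function $f$ lies in its weak closure there. By convexity, $f$ also lies in its norm closure. It thus suffices to approximate an arbitrary element of $\mathcal A$. If $M<2N_0$, we take $\phi=0$.

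Suppose that $M\ge2N_0$ and that the element has $n>M$ nonzero terms. Put $N=\lfloor n/2\rfloor$. The $N$ coefficients of smallest modulus satisfy $|a_i|\le1/N$. Apply Lemma 3.4 to these terms and replace each of their coefficients $a_i$ by $(1+\chi_i)a_i$. The sum $\sum_i|a_i|$ is unchanged, so the new function belongs to $\mathcal A$. It has at most $(1-c_0/6)n$ terms and differs from the old one by $F_\chi$.

Repeat this step until at most $M$ terms remain. The successive values of $n$ exceed $M$ and decrease at least geometrically. Summing (3.1) over the steps gives the theorem. ∎

#### 3.1.2 Application to QTNNs and CTNNs

For polynomial transformations, we keep the hypothesis of (1.1) and improve both the norm and the rate.

**Theorem 3.5.** *Let $\psi$ be the polynomial transformation of degree $k$. If $\mathcal C_{\psi,1}(f)<\infty$, then for every $M\ge2$ there is $\phi\in\mathcal F_M$ such that*
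$$\|f-\phi\|_{W^{1,\infty}}+M^{1/d}\|f-\phi\|_{L^\infty}\le C(d,k)\,\mathcal C_{\psi,1}(f)\,M^{-\frac12-\frac1{2d}}.$$

*Proof.* Normalize $f$ and define $\mathcal G,\mathcal A$ as above with $s=1$. Choose $f_n\in\mathcal A$ converging to $f$ in $L^2$. These functions are uniformly Lipschitz, so they converge uniformly to the continuous representative of $f$. The same iteration, using the last statement of Lemma 3.4, gives $\phi_n\in\mathcal A$ with at most $M$ terms such that $f_n-\phi_n$ obeys the required bound.

The products of an affine function and a polynomial of degree at most $k$ form a closed cone, because products of unit-norm factors form a compact set not containing $0$. Hence $\mathcal G$ is compact, and a subsequence of $\phi_n$ converges uniformly to some $\phi\in\mathcal F_M$. Bounds on the supremum norm and on the Lipschitz constant pass to uniform limits. ∎

#### 3.1.3 Application to TTNNs

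For (2.1) we have $\|\psi\|_{C^s}\lesssim\sum_n(|c_n|+|d_n|)(1+|u_n|)^s$. Let $\mathcal C_{T,s}(f)$ be defined by (2.2) with this sum in place of $\|\psi\|_{C^s}$. Theorem 3.1 gives the following result.

**Corollary 3.6.** *If $\mathcal C_{T,3/2}(f)<\infty$, then for every $M\ge2$ there is a TTNN $\phi$ of width $M$ with*
$$\|f-\phi\|_{H^1}\le C(d)\,\mathcal C_{T,3/2}(f)\,M^{-\frac12-\frac1{2d}}.$$

The frequencies may be unbounded, and $C(d)$ does not depend on the number of terms in (2.1).

### 3.2 Lower bounds

No restriction is placed on the weights in this section. The following counting lemma is proved in Appendix A.5.

**Lemma 3.7.** *Let $B_1,\dots,B_K\subset\Omega$ be disjoint translates of an open box $B$, with $K\ge2$. Suppose that $\psi$ is the polynomial transformation of degree $k$, or that the functions $\psi(\cdot;\theta)$ have at most $4K$ distinct restrictions to $\bigcup_lB_l$.*

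*There is a constant $C_*$ such that, whenever $M\ge1$ and $C_*M\log K\le K$, some $\xi\in\{\pm1\}^K$ has the following property. If $f$ is Lipschitz and $\xi_l\,\partial_df\ge\lambda>0$ on $B_l$ for every $l$, then*
$$\inf_{\phi\in\mathcal F_M}\|f-\phi\|_{W^{1,p}}\ge\lambda\,(K|B|/8)^{1/p}\qquad\text{for all }1\le p<\infty.$$

We also use the embedding theorem of Mao et al. (2024, Theorem 1), rescaled to $\Omega$ and written in integral form (Siegel & Xu, 2023). It states that every $u\in H^{(d+3)/2}(\mathbb R^d)$ satisfies
$$u(x)=\int\sigma(w^\top x+b)\,\mu(\mathrm dw,\mathrm db)\ \text{ on }\Omega,\qquad \|\mu\|_{\rm TV}\lesssim\|u\|_{H^{(d+3)/2}},\tag{3.2}$$
where the signed measure $\mu$ is supported in a bounded set depending only on $d$.

#### 3.2.1 General transformations

**Theorem 3.8.** *For every $s\ge1$ there are a countable family $\psi(\cdot;\theta)$ of $C^\infty$ functions, bounded in $C^s$, and a single function $f$ with $\mathcal C_{\psi,s}(f)<\infty$, such that*
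$$\inf_{\phi\in\mathcal F_M}\|f-\phi\|_{W^{1,p}}\ge c\,M^{-\frac12-\gamma}(\log M)^{-\kappa}$$
*for all $1\le p<\infty$ and all $M\ge2$.*

*Proof.* We use one construction for each of the three quantities $\frac1{2d}$, $\frac{s-1}d$ and $\frac s{p(d-1)}$, and place copies at different scales in disjoint slabs.

Fix $\varphi_d\in C_c^\infty((0,1)^d)$ with $\partial_d\varphi_d=1$ on $(\frac14,\frac34)^d$. Fix also $\varphi_{d-1}\in C_c^\infty((0,1)^{d-1})$ equal to $1$ on $(\frac14,\frac34)^{d-1}$. For $j\ge1$ put
$$S_j=\Big\{x\in\Omega:\frac1{j+1}<x_1<\frac1j\Big\},\qquad \omega_j=\frac1{j(j+1)},\qquad h=2^{-j}\omega_j.$$
Let $n=d-1$ if $3$ divides $j$, and $n=d$ otherwise. Divide the cube $[\frac1{j+1},\frac1j]\times[0,\omega_j]^{n-1}$ into $K=K_j=2^{jn}$ cubes $z_l+[0,h]^n$. For $\xi\in\{\pm1\}^K$ define
$$u_\xi(x)=\sum_{l=1}^K\xi_l\,\varphi_n\Big(\frac{(x_1,\dots,x_n)-z_l}{h}\Big).$$
This function vanishes outside $S_j$, and $\|h^su_\xi\|_{C^s}\le C$.

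Since $K$ is a power of two, there is a Hadamard matrix of order $K$, with mutually orthogonal rows $\zeta^1,\dots,\zeta^K\in\{\pm1\}^K$. By orthogonality and the Cauchy–Schwarz inequality,
$$K^{-1/2}\xi=\sum_ia_i\zeta^i\quad\text{with}\quad\sum_i|a_i|\le1.\tag{3.3}$$

The family $\psi$ consists of the constant $1$ and the functions added in Cases 2 and 3 below. When $n=d$, we take $B_l=z_l+h(\frac14,\frac34)^d$.

*Case 1: $j\equiv1\pmod3$.* Put $f_\xi=h^{(d+3)/2}u_\xi$. The bound $\|u_\xi\|_{H^r(\mathbb R^d)}\lesssim h^{-r}$ holds for integers $r$ because the supports are disjoint, and for $r=(d+3)/2$ by interpolation. Thus (3.2) applies to $f_\xi$ with $\|\mu\|_{\rm TV}\le C$. On $B_l$ we have $\xi_l\partial_df_\xi=h^{(d+1)/2}$.

*Case 2: $j\equiv2\pmod3$.* Add the functions $\psi_i=h^su_{\zeta^i}$ to the family, and put
$$f_\xi=\sum_ia_i\big(\sigma(\psi_i)-\sigma(-\psi_i)\big)=K^{-1/2}h^su_\xi.$$
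On $B_l$ we have $\xi_l\partial_df_\xi=K^{-1/2}h^{s-1}$.

*Case 3: $j\equiv0\pmod3$.* Add the functions $\psi_i^\pm=x_d-\frac12\pm h^su_{\zeta^i}$, and put
$$f_\xi=\sum_ia_i\big(\sigma(\psi_i^+)-\sigma(\psi_i^-)\big),\qquad B_l=\Big(z_l+h\big(\tfrac14,\tfrac34\big)^{d-1}\Big)\times\big(\tfrac12,\tfrac12+h^s\big).$$
On $B_l$, the function $\psi_i^\pm$ has the sign $\pm\zeta^i_l$. Hence $\partial_d(\sigma(\psi_i^+)-\sigma(\psi_i^-))=\zeta_l^i$ there, and (3.3) gives $\xi_l\partial_df_\xi=K^{-1/2}$.

In every case, $f_\xi$ vanishes outside $S_j$. It is represented by a signed measure of total variation at most $C$ on neurons with bounded $(w,b)$. On $S_j$, every member of the family not added at step $j$ equals $0$, $1$ or $x_d-\frac12$. There are thus at most $2K_j+3\le4K_j$ restrictions, and Lemma 3.7 applies.

Put $M_j=\lfloor K_j/(C_*\log K_j)\rfloor$. If $M_j\ge1$, let $f_j=f_\xi$ for the sign vector that the lemma gives at width $M_j$. Otherwise let $f_j=0$. Then $f=\sum_jj^{-2}f_j$ is Lipschitz, satisfies $\mathcal C_{\psi,s}(f)<\infty$, and equals $j^{-2}f_j$ on $S_j$.

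Given $M$ and a residue class modulo $3$, choose the least $j$ in that class with $M_j\ge M$. Then $M\lesssim K_j\lesssim M\log M$ and $j\lesssim\log M$. Up to powers of $\log M$, we have $h\approx M^{-1/n}$. In the same sense, $K|B|\approx1$ in Cases 1 and 2, and $K|B|\approx h^s$ in Case 3. Since $\mathcal F_M\subset\mathcal F_{M_j}$, Lemma 3.7 gives, up to powers of $\log M$, the three lower bounds
$$M^{-\frac12-\frac1{2d}},\qquad M^{-\frac12-\frac{s-1}d},\qquad M^{-\frac12-\frac s{p(d-1)}}.$$
The largest of them is $M^{-1/2-\gamma}$. ∎

#### 3.2.2 Application to QTNNs and CTNNs

**Theorem 3.9.** *For the polynomial transformation of degree $k$ and every $M\ge2$,*
$$\sup_{\mathcal C_{\psi,1}(f)\le1}\ \inf_{\phi\in\mathcal F_M}\|f-\phi\|_{W^{1,1}}\ge c\,(M\log M)^{-\frac12-\frac1{2d}}.$$

*Proof.* Choose the least integer $m\ge2$ such that $K=m^d$ satisfies $C_*M\log K\le K$. Then $K\lesssim M\log M$. Carry out Case 1 above on the whole of $\Omega$ with $h=1/m$. By (3.2), $\mathcal C_{\psi,1}(f_\xi)\le C$ for all $\xi$. Since $K|B|=2^{-d}$, Lemma 3.7 gives a sign vector for which the error is at least $ch^{(d+1)/2}=cK^{-1/2-1/(2d)}$. ∎

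## 4. Conclusion

We have determined the best approximation exponent that holds for all two-layer ReLU GTNNs with $C^s$ transformations, in every $W^{1,p}$ with $p<\infty$. For QTNNs and CTNNs, we have determined it for all $1\le p\le\infty$. In each case the upper and lower bounds differ by a power of $\log M$, and we have not closed this gap.

Our constants depend on $d$, so the gain over (1.1) concerns large widths in a fixed dimension. Theorem 3.8 treats the worst transformation of a given smoothness, and we have not proved a lower bound specific to TTNNs. It would also be interesting to know whether the transition in $p$ persists for deep architectures.

## Appendix A. Proofs for Lemmas

### A.1 Quoted results and a polynomial partition

We use the following results.

**(R1)** (Guth, 2015, Theorem 0.3.) Let $\Gamma$ be a finite set of hypersurfaces in $\mathbb R^d$, each defined by a polynomial of degree at most $k$. For every $D\ge1$ there is a nonzero polynomial $U$ of degree at most $D$ such that each component of $\{U\ne0\}$ meets at most $C|\Gamma|/D$ members of $\Gamma$. For any nonzero polynomial of degree at most $D$, the number of such components is at most $CD^d$ (the Milnor–Thom bound, recalled there).

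**(R2)** (Rothvoss, 2017, Lemma 9 of the arXiv version.) There is an absolute constant $c_0\in(0,1)$ such that the following holds. Let $\mathcal H\subset\mathbb R^N$ be a subspace of codimension at most $c_0N$. Let $\mathcal K\subset\mathcal H$ be closed, convex and symmetric, with standard Gaussian measure in $\mathcal H$ at least $e^{-c_0N}$. Then some point of $\mathcal K\cap[-1,1]^N$ has at least $c_0N$ coordinates in $\{\pm1\}$.

**(R3)** (Šidák, 1967.) For centred jointly Gaussian variables $Z_i$, we have $\mathbb P(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le t_i)$. This extends to countable families by taking limits.

**(R4)** (Warren, 1968; Goldberg & Jerrum, 1995.) Any $K$ polynomials of degree at most $3$ in $n$ real variables take at most $(CK)^n$ sign vectors in $\{-1,0,1\}^K$, where $C$ is absolute.

We need (R1) in a form that allows repeated and degenerate polynomials.

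**Lemma A.1.** *Let $P_1,\dots,P_n$ be polynomials of degree at most $k$, not necessarily distinct. Let $S$ be a Borel subset of a cube of side $\ell$, and let $D\ge1$ be an integer. Up to a null set, $S$ is a disjoint union of at most $CD^d$ Borel sets, each contained in a cube of side $\ell/D$ and crossed by $P_i$ for at most $n/D$ indices $i$.*

*Proof.* Constant polynomials cross nothing, so we discard them. For each integer $m\ge1$, use Sard's theorem to choose regular values $t_i\in(0,1/m)$ of $P_i$. Choosing them successively, we can ensure that the nonempty sets $\{P_i=t_i\}$ are distinct. By (R1), there is a polynomial $U_m$ of degree at most $CD$, with coefficient vector of norm one, such that each component of $\{U_m\neq0\}$ meets at most $n/D$ of these hypersurfaces. Along a subsequence, $U_m\to U\ne0$.

Let $O$ be a component of $\{U\ne0\}$. Joining finitely many points by paths, we find a compact connected set $\Lambda\subset O$ that is crossed by every $P_i$ crossing $O$. For large $m$ in the subsequence, $U_m$ has no zero on $\Lambda$, and each such $P_i$ takes the value $t_i$ on $\Lambda$. Hence $O$ is crossed for at most $n/D$ indices.

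Multiply $U$ by the $d(D-1)$ affine functions whose zero sets divide the cube into $D^d$ equal cubes. The intersections of $S$ with the components on which this product is nonzero give the partition. ∎

### A.2 Proof of Lemma 3.2

*Step 1: the exceptional set.* Let
$$G=\big\{x\in\Omega:\ \#\{i:|g_i(x)|\le\eta\}\le N\eta/\epsilon\ \text{ for all }\eta>0\big\}.$$
This set is closed, since the condition says that the $j$-th smallest of the numbers $|g_i(x)|$ is at least $\epsilon j/N$ for every $j$.

Assign to each $i$ a coordinate $\nu(i)$ as in property 1. Fix $\nu$ and a unit segment of $\Omega$ in direction $\nu$, parametrized by $t\in[0,1]$. If $\nu(i)=\nu$ and $z_i$ minimizes $|g_i|$ on this segment, then $|g_i(t)|\ge|t-z_i|$.

Suppose that, for some $\eta$, more than $N\eta/(d\epsilon)$ of these indices satisfy $|g_i(t)|\le\eta$. Then the Hardy–Littlewood maximal function of the measure placing mass $1/N$ at each $z_i$ exceeds $1/(2d\epsilon)$ at $t$. By the weak $(1,1)$ inequality, such $t$ form a set of length at most $C\epsilon$. Every point outside $G$ is of this kind for some $\nu$, so Fubini's theorem gives $|\Omega\setminus G|\le C\epsilon$.

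*Step 2: one refinement.* Let $S\subset G$ be an $(\ell,\tau)$-cell, and put
$$q=\frac{\epsilon\tau}{4A\ell^s}.$$
We claim that for every positive integer $D\le q$, the set $S$ splits, up to a null set, into at most $C_1D^d$ cells of type $(\ell/D,\tau/D)$.

Put $\eta=A\ell^s$. For each $g_i$ crossing $S$, choose a polynomial $P_i$ of degree less than $s$ with $|g_i-P_i|\le\eta$ on $S$. Apply Lemma A.1, with parameter $4D$, to the at most $2\tau N$ polynomials $P_i\pm\eta$. Each resulting piece $S'$ is crossed by at most $\tau N/(2D)$ of them.

Suppose that $g_i$ crosses $S'$ but neither $P_i+\eta$ nor $P_i-\eta$ does. Since $g_i>0$ somewhere on $S'$, we have $P_i+\eta>0$ throughout $S'$. Since $g_i\le0$ somewhere on $S'$, we have $P_i-\eta\le0$ throughout $S'$. Hence $|g_i|\le2\eta$ on $S'$. As $S'\subset G$, the number of such indices is at most
$$\frac{2\eta N}{\epsilon}=\frac{\tau N}{2q}\le\frac{\tau N}{2D}.$$
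Adding the two counts proves the claim.

*Step 3: iteration.* A refinement by the factor $D$ multiplies $q$ by $D^{s-1}$. Suppose that initially $q\ge2$, and let $t\ge1$ be an integer. After a total refinement by $2^{t_j}$, the ratio is at least $2^{1+(s-1)t_j}$. We can therefore follow the sequence
$$t_0=0,\qquad t_{j+1}=\min\{t,\,1+\lfloor st_j\rfloor\},$$
which reaches $t$ in at most $2+\log_st$ steps. Thus $S$ splits, up to a null set, into at most
$$C_1^{2+\log_st}\,2^{td}\le Ct^\kappa2^{td}\tag{A.1}$$
cells of type $(2^{-t}\ell,2^{-t}\tau)$.

*Step 4: the initial cells.* Property 1 gives $|\{|g_i|\le\eta\}|\le2\eta$. If $g_i$ crosses a dyadic cube of side $\ell$, then $|g_i|\le A\sqrt d\,\ell$ on that cube. Therefore
$$\text{a regular function crosses at most }C\ell^{1-d}\text{ dyadic cubes of side }\ell.\tag{A.2}$$
For a dyadic cube $Q\subset\Omega$ of side $\ell(Q)$, put
$$\tau(Q)=\ell(Q)+N^{-1}\#\{i:g_i\text{ crosses }Q\}.$$
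Then $\ell(Q)\le\tau(Q)\le2$, and (A.2) gives $\sum_{\ell(Q)=\ell}\tau(Q)\le C\ell^{1-d}$.

Starting from $\Omega$, divide a cube into its $2^d$ children whenever
$$\delta<\tau(Q)<8A\,\ell(Q)^s/\epsilon.$$
The cube $\Omega$ is divided. The process terminates because this condition bounds $\ell(Q)$ from below.

Let $Q$ be a terminal cube with parent $Q'$. If $\tau(Q)\le\delta$, then $Q$ is a $(\delta,\delta)$-cell. Otherwise $Q\cap G$ is an $(\ell(Q),\tau(Q))$-cell with $q\ge2$, and we apply (A.1) with $t=\lceil\log_2(\tau(Q)/\delta)\rceil$. Since $\tau(Q')\ge\max\{\tau(Q),\delta\}$, in both cases $Q\cap G$ is covered, up to a null set, by at most $C(\tau(Q')/\delta)^d\log^\kappa(1/\delta)$ cells of type $(\delta,\delta)$.

Finally, summing over all divided cubes,
$$\sum_{Q'}\tau(Q')^d\lesssim\sum_{\ell\text{ dyadic}}\ell^{1-d}\min\{1,\ell^s/\epsilon\}^{d-1}\lesssim\epsilon^{-(d-1)/s}.$$
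The last sum decreases geometrically on both sides of $\ell=\epsilon^{1/s}$, because $d\ge2$ and $s>1$. ∎

### A.3 Proof of Lemma 3.3

If $s=1$, then $\gamma=0$ and $E=\{0\}$ suffices. Let $s>1$. For functions with property 2, separating crossing and noncrossing indices gives
$$\|V(x)-V(y)\|_N\lesssim\delta^\alpha+\delta^{1/2}\lesssim\delta^\beta\tag{A.3}$$
whenever $x,y$ lie in one $(\delta,\delta)$-cell and $\delta\le1$.

*Step 1: regular functions.* We claim that for at most $N$ regular functions and any integer $j\ge0$, there is a subspace $E$ with
$$\dim E\lesssim(1+j)^\kappa2^{jd},\qquad\|e_E\|_{L^p}\lesssim(1+j)2^{-jd\gamma}.\tag{A.4}$$
Missing rows of $V$ are taken to be zero.

For $r=1,\dots,j$, apply Lemma 3.2 with $\delta=2^{-r}$ and $\epsilon=\epsilon_r=2^{-(j-r)ds/(d-1)}$. Each application gives at most $Cj^\kappa2^{jd}$ cells. Choose a point $y$ in each nonempty cell, and let $E$ be spanned by the columns of all these matrices $V(y)$.

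We have $e_E\le C$ everywhere. By (A.3), $e_E\le C2^{-r\beta}$ outside a set of measure at most $C\epsilon_r$. Hence
$$\int_\Omega e_E^p\lesssim2^{-j\beta p}+\sum_{r=1}^j2^{-r\beta p}\,2^{-(j-r)ds/(d-1)}\le(1+j)\,2^{-jdp\gamma},$$
since $dp\gamma=\min\{\beta p,\,ds/(d-1)\}$. This proves (A.4).

*Step 2: decomposition by slope.* Return to the given functions and put $h=2^{-J}$. Call a dyadic cube of side $\rho\ge h$ *steep* for $g_i$ if, for some $\nu$, we have $|\partial_\nu g_i|\ge\rho^\alpha$ throughout the cube. On a cube that is not steep, the Hölder continuity of the gradient gives $|\nabla g_i|\lesssim\rho^\alpha$.

Let $I_R$ be the set of indices for which $R$ is a maximal steep cube. If $i\in I_R$ and $R=x_R+\rho\Omega$, then either $R=\Omega$ or the parent of $R$ is not steep. Thus $|\nabla g_i|\lesssim\rho^\alpha$ on $R$. Since $s\ge1+\alpha$, Taylor's theorem shows that
$$y\mapsto\rho^{-1-\alpha}g_i(x_R+\rho y)\tag{A.5}$$
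is regular with $A=A(d,s)$. Outside the maximal steep cubes of $g_i$, we have $|\nabla g_i|\lesssim h^\alpha$.

*Step 3: the case $p=2$.* Let $E$ be spanned by the columns of $V(c_Q)$, where $c_Q$ runs over the centres of the dyadic cubes $Q$ of side $h$. Then $\dim E\le dh^{-d}$.

Fix $i$. If $Q$ is not crossed by $g_i$, or lies in no steep cube for $g_i$, then $|V_i(x)-V_i(c_Q)|\lesssim h^\alpha$ on $Q$. Inside a maximal steep cube $R$ of side $\rho$, (A.2) and (A.5) show that $g_i$ crosses at most $C(\rho/h)^{d-1}$ cubes $Q$. Their contribution to $\sum_Q\int_Q|V_i(x)-V_i(c_Q)|^2\,\mathrm dx$ is at most
$$C(\rho/h)^{d-1}h^d\rho^{2\alpha}=C|R|\,h\rho^{2\alpha-1}\le C|R|\,h^{2\beta}.$$
Summing over $R$ and averaging over $i$ gives $\|e_E\|_{L^2}\lesssim h^\beta=h^{d\gamma}$, with no logarithmic factor.

*Step 4: general $p$.* Let $V_R(x)$ be obtained from $\mathbf 1_R(x)V(x)$ by setting the rows outside $I_R$ to zero. By Step 2,
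$$\Big\|V(x)-\sum_RV_R(x)\Big\|_N\lesssim h^\alpha\quad\text{almost everywhere}.$$
For $R$ of side $\rho=2^jh$, apply (A.4) to the functions (A.5) with $i\in I_R$. This gives a subspace $E_R$ of dimension at most $CJ^\kappa(\rho/h)^d$. The distance from $V_R(x)$ to the matrices with columns in $E_R$ has $L^p(R)$ norm at most
$$CJ\rho^\alpha(h/\rho)^{d\gamma}|R|^{1/p}\le CJh^{d\gamma}|R|^{1/p},$$
because $d\gamma\le\alpha$.

Take $E=\sum_RE_R$. For each of the $J+1$ side lengths $\rho$ there are $\rho^{-d}$ cubes, with disjoint interiors. Hence $\dim E\lesssim J^{\kappa+1}h^{-d}$ and $\|e_E\|_{L^p}\lesssim J^2h^{d\gamma}$. ∎

### A.4 Proof of Lemma 3.4

Let $c_0$ be the constant in (R2). Divide $\Omega$ into $m^d$ equal cubes $Q$, where $m=\lfloor(c_0N/4)^{1/d}\rfloor$. Given a subspace $E$ with $\dim E\le c_0N/2$, let $\mathcal H$ consist of all $\chi\in\mathbb R^N$ such that
$$(a_i\chi_i)_i\perp E,\qquad\sum_i\chi_i|a_i|=0,\qquad\int_QF_\chi=0\ \text{ for every }Q.$$
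For large $N$, the codimension of $\mathcal H$ is at most $c_0N$. The Poincaré inequality on each $Q$ gives $\|F_\chi\|_{L^p}\lesssim N^{-1/d}\|\nabla F_\chi\|_{L^p}$ for $\chi\in\mathcal H$, including when $p=\infty$.

It therefore suffices to find a closed symmetric convex set $\mathcal K\subset\mathcal H$, of Gaussian measure at least $e^{-c_0N}$, on which $\nabla F_\chi$ obeys the required bound. We then apply (R2), replacing $\chi$ by $-\chi$ if necessary.

Put $Z(x)=\sum_i\chi_ia_iV_i(x)$, which represents $\nabla F_\chi$. If $\chi$ is a standard Gaussian vector in $\mathcal H$ and $W$ is a matrix with rows $W_i$, then each component of $\sum_i\chi_ia_iW_i$ is a centred Gaussian variable with
$$\text{standard deviation at most }N^{-1/2}\|W\|_N.\tag{A.6}$$

*The case $p<\infty$.* Choose $E$ by Lemma 3.3, with the largest $J$ for which the dimension bound there is at most $c_0N/2$. Then $J\lesssim\log N$ and $2^{Jd}\gtrsim N(\log N)^{-\kappa}$. Subtracting from $V(x)$ a matrix with columns in $E$ does not change $Z(x)$. By (A.6) and Fubini's theorem,
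$$\big(\mathbb E\|Z\|_{L^p}^p\big)^{1/p}\lesssim N^{-1/2}\|e_E\|_{L^p}\lesssim N^{-\frac12-\gamma}(\log N)^\kappa,$$
with $\kappa=0$ if $p=2$. Let $\mathcal K$ be the set on which $\|Z\|_{L^p}$ is at most twice this upper bound. By Markov's inequality, its measure is at least $1/2\ge e^{-c_0N}$.

*Polynomials and $p=\infty$.* Let $D_j=2^jD_0$ for $j\ge0$, where the positive integer $D_0$ is chosen below. Lemma A.1 gives partitions of a common set $X\subset\Omega$ of full measure into at most $CD_j^d$ cells of type $(1/D_j,1/D_j)$. Let $Y_j$ contain one point from each nonempty cell of the $j$-th partition, and let $T_j:X\to Y_j$ send each point to the representative of its cell. The $C^2$ norms of the $g_i$ are bounded by equivalence of norms, so (A.3) with $\alpha=1$ gives
$$\|V(x)-V(T_jx)\|_N\le C_2D_j^{-1/2}.\tag{A.7}$$

Let $E$ be spanned by the columns of $V(y)$, $y\in Y_0$, so that $Z=0$ on $Y_0$. Let $\mathcal K$ consist of those $\chi\in\mathcal H$ for which
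$$\max_\nu|Z_\nu(y)-Z_\nu(T_{j-1}y)|\le2^{j/4}C_2(ND_{j-1})^{-1/2}\qquad\text{for all }j\ge1,\ y\in Y_j.$$
By (A.6), (A.7) and (R3), the measure of $\mathcal K$ is at least
$$\prod_{j\ge1}\mathbb P\big(|\mathcal N(0,1)|\le2^{j/4}\big)^{C2^{jd}D_0^d}\ge e^{-C_3D_0^d}.$$
Take $D_0=\lfloor cN^{1/d}\rfloor$, with $c$ so small that $\dim E\le c_0N/2$ and $C_3D_0^d\le c_0N$.

For $\chi\in\mathcal K$, telescoping down to $Y_0$ shows that on every $Y_j$,
$$|Z|\lesssim(ND_0)^{-1/2}\sum_{r\ge1}2^{-r/4}\lesssim N^{-\frac12-\frac1{2d}}.$$
By (A.7), $Z(T_jx)\to Z(x)$ for every $x\in X$, so the same bound holds on $X$. ∎

### A.5 Proof of Lemma 3.7

For $\phi=\sum_ma_m\sigma(g_m)$, we use the representative $\partial_d\phi=\sum_ma_m\mathbf 1_{\{g_m>0\}}\partial_dg_m$. Write $B_l=v_l+B$, fix $y\in B$, and put $x_l=v_l+y$. The *pattern* of $\phi$ is the vector whose $l$-th entry is $1$ if $\partial_d\phi(x_l)>0$ and $-1$ otherwise.

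We first count the patterns. If there are at most $4K$ restrictions, fix one for each neuron; this can be done in at most $(4K)^M$ ways. Under either hypothesis, $g_m(x_l)$ and $\partial_dg_m(x_l)$ are now polynomials of degree at most $2$ in the boundedly many real parameters of neuron $m$. By (R4), each neuron has at most $K^C$ activation vectors $(\mathbf 1_{\{g_m(x_l)>0\}})_l$. Once these vectors are fixed, the values $\partial_d\phi(x_l)$ are $K$ polynomials of degree at most $3$ in at most $CM$ variables. Using (R4) again, the total number of patterns is at most $K^{CM}$.

By Hoeffding's inequality, a uniformly random $\xi\in\{\pm1\}^K$ differs from a given pattern in fewer than $K/4$ places with probability at most $e^{-K/8}$. For large $C_*$ we have $K^{CM}e^{-K/8}\le1/2$. Thus, for each $y$, at least half of all $\xi$ differ from every pattern in at least $K/4$ places. At each such place, $\xi_l\partial_d\phi(x_l)\le0$.

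Put
$$\Lambda(\xi,\phi)=\bigcup_l\{x\in B_l:\xi_l\,\partial_d\phi(x)\le0\}.$$
For any choice of networks $\phi_\xi\in\mathcal F_M$, averaging over $\xi$ and integrating over $y$ gives
$$2^{-K}\sum_\xi|\Lambda(\xi,\phi_\xi)|\ge K|B|/8.$$
It is therefore impossible that every $\xi$ admits a network with $|\Lambda(\xi,\phi)|<K|B|/8$. Hence some $\xi$ satisfies $|\Lambda(\xi,\phi)|\ge K|B|/8$ for all $\phi\in\mathcal F_M$. On this set $|\partial_d(f-\phi)|\ge\lambda$, which proves the lemma. ∎
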